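# Minimax measures common to all utility functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an incomplete market the minimax martingale measure depends on the utility function and on the initial wealth. We determine how well a single measure can replace all of them at long horizons. We consider markets with a continuous filtration and a Sharpe ratio bounded above and away from zero, under a uniform ergodicity condition on the minimal Rényi divergences. No Markov or independence assumption is made. There is a sharp constant $\kappa\ge1$ such that, for $r>\kappa$ and large $T$, one martingale measure completes the market on $[0,T]$ without giving any investor more than he obtains by trading up to $rT$. The constant is the relative distance of an explicit function from its convex envelope. In one-stock models with an unhedgeable Sharpe ratio $\kappa\le4/3$, and this bound is optimal. The proof rests on a second result: for two markets in this class, the HARA investors determine the exact rate at which time in one can replace time in the other for all risk averse investors at once.

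Keywords: *Utility Maximization, Minimax Measures, Incomplete Markets, Stochastic Dominance, Long Horizons.*

JEL classification: G11, G12, D81

AMS classification: 60G44, 60E15, 91G10

## 1 Introduction

Let $X$ be a continuous $\mathbb R^d$-valued semimartingale of discounted prices on $(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},P)$, where the usual conditions hold and $\mathcal F_0$ is trivial. By a *market* we always mean such a model with two further properties. First, all local martingales are continuous. Second, $X=X_0+m+\int d\langle m\rangle\,\xi$ for a local martingale $m$, and for some constants $a,b$

$$\langle \xi\cdot m\rangle_t=\int_0^t\theta_s^2\,ds,\qquad 0<a\le\theta^2\le b. \tag{1}$$

The process $\theta$ is the maximal instantaneous Sharpe ratio.

Let $K_T$ be the cone of terminal gains of admissible strategies on $[0,T]$, and put $C_T\triangleq(K_T-L^0_+)\cap L^\infty(\mathcal F_T)$. Let $M_T$ be the set of absolutely continuous local martingale measures on $\mathcal F_T$. We identify measures with their densities.

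We denote by $\mathcal U$ the class of increasing, strictly concave, differentiable functions $u:\mathbb R\to\mathbb R$ with $u'(-\infty)=+\infty$, $u'(+\infty)=0$ and reasonable asymptotic elasticity [18]:

$$\limsup_{x\to+\infty}\frac{xu'(x)}{u(x)}<1<\liminf_{x\to-\infty}\frac{xu'(x)}{u(x)}.$$

For $u\in\mathcal U$ and $Q\in M_T$ set $\Phi(y)\triangleq\sup_x\{u(x)-xy\}$ and

$$U_T(x)\triangleq\sup_{f\in K_T}Eu(x+f),$$
$$U_Q(x)\triangleq\sup\{Eu(x+f)\mid f\in L^1(Q),\ E_Q[f]\le0,\ u^-(x+f)\in L^1(P)\}.$$

Then $U_T\le U_Q$. Frittelli [9, Theorem 1] proved that if $U_T(x)<u(+\infty)$, there are $Q_x\in M_T$ and $\lambda_x>0$ with

$$U_T(x)=U_{Q_x}(x)=\lambda_xx+E\Phi\Big(\lambda_x\frac{dQ_x}{dP}\Big). \tag{2}$$

Completing the market at the prices of the *minimax measure* $Q_x$ is therefore worthless to this investor. Another investor may gain from it, since $Q_x$ depends on $u$ and $x$. We ask whether one measure can be nearly minimax for everybody, and we measure the error by the additional trading time that compensates for it.

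Let $\mathcal Z$ be the set of strictly positive martingales $Z$ with $Z_0=1$ such that $ZX$ is a local martingale. All stopping times below are bounded. Write $Z_{\tau,\sigma}\triangleq Z_\sigma/Z_\tau$ and $E_\tau\triangleq E[\,\cdot\mid\mathcal F_\tau]$. For $\alpha\in\mathbb R\setminus\{0,1\}$ define

$$S_{\tau,t}(\alpha)\triangleq\operatorname*{ess\,inf}_{Z\in\mathcal Z}\ \frac{2\ln E_\tau[Z_{\tau,\tau+t}^{\alpha}]}{\alpha(\alpha-1)\,t}.$$

These random variables take values in $[a,b]$ (see Section 2.2).

**Definition 1** *The market is ergodic, with profile $S$, if $S:[-\infty,+\infty]\to[a,b]$ is continuous and*

$$\lim_{t\to\infty}\ \sup_\tau\ \sup_{\alpha\in\mathbb R\setminus\{0,1\}}\|S_{\tau,t}(\alpha)-S(\alpha)\|_\infty=0.$$

*In this case we set $\Lambda(\alpha)\triangleq\frac12\alpha(\alpha-1)S(\alpha)$. We denote by $\bar\Lambda$ the largest convex minorant of $\Lambda$ on $[1,+\infty)$, and we put*

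$$\kappa\triangleq\sup_{\alpha>1}\frac{\Lambda(\alpha)}{\bar\Lambda(\alpha)}\in[1,b/a].$$

Our main result is the following.

**Theorem 1** *Let the market be ergodic.*

*i) If $r>\kappa$, then for all large $T$ there is an equivalent measure $Q_T\in M_T$ whose density is smaller in convex order than every element of $M_{rT}$. It satisfies*

$$U_T(x)\le U_{Q_T}(x)\le U_{rT}(x)\qquad\text{for all }u\in\mathcal U\text{ and }x\in\mathbb R. \tag{3}$$

*ii) If $1\le r<\kappa$, then for all large $T$ no element of $M_T$ satisfies (3).*

*iii) $\Lambda$ is convex on $(-\infty,1]$. Moreover, $\kappa=1$ if and only if $\Lambda$ is convex on $\mathbb R$.*

We deduce it from a comparison theorem for two markets. For random variables that are bounded from below, write $f\succeq g$ if $E(k-f)^+\le E(k-g)^+$ for all $k\in\mathbb R$. This is second order stochastic dominance. Given markets $A$ and $B$, possibly on different spaces, we say that $A_T$ *dominates* $B_{T'}$ if for each $g\in K^B_{T'}$ there is $f\in K^A_T$ with $f\succeq g$.

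**Theorem 2** *Let $A$ and $B$ be ergodic markets and put*

$$r^*\triangleq\min_{\alpha\in[-\infty,+\infty]}\frac{S_A(\alpha)}{S_B(\alpha)}.$$

*i) If $0<r<r^*$, then $A_T$ dominates $B_{rT}$ for all large $T$.*

*ii) If $r>r^*$, then for all large $T$ it does not.*

In particular, if $S_A>S_B$ on $[-\infty,+\infty]$, then beyond one fixed horizon every risk averse investor weakly prefers $A$ to $B$, whatever his wealth.

The proofs have three ingredients. Dominance is equivalent to an inequality between dual problems (Section 2.1). This inequality is proved separately in three ranges of the density, and the three solutions are merged into one martingale measure (Sections 2.2 and 2.3). Finally, $\bar\Lambda$ is approximately realized by a complete market (Section 2.5).

### 1.1 The profile $S$

a) In a Black–Scholes market $S$ is the constant $\theta^2$. In general, $S(\alpha)$ is the squared Sharpe ratio of the Black–Scholes market whose dual problem, for the conjugate function $y^\alpha/(\alpha(\alpha-1))$, has the same exponential rate. It is a long-run version of the generalized Sharpe ratios of [4].

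b) These are the conjugates of the HARA utilities. An order $\alpha<1$ corresponds to constant relative risk aversion $1/(1-\alpha)$ on the half line. An order $\alpha>1$ corresponds to $-((c-x)^+)^{\alpha/(\alpha-1)}$, which is finite on $\mathbb R$. The orders $0$ and $1$ are the logarithmic and exponential limits.

c) For a single density $\varphi$, the function $\ln E\varphi^\alpha$ is convex in $\alpha$. This is why convexity is necessary for $\kappa=1$. Theorem 1 shows that it is the only obstruction. It also shows that the obstruction arises only at orders $\alpha>1$, that is, from investors whose wealth may become negative.

### 1.2 The ergodicity condition and the constant 4/3

Definition 1 requires uniformity in the current state. It is therefore suited to compact factors, and we make no claim for models with unbounded factors or with jumps.

Consider the filtration generated by independent Brownian motions $W$ and $W^\perp$. Let $\tilde W=\rho W+\sqrt{1-\rho^2}\,W^\perp$ with $|\rho|<1$, and let

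$$dX_t=v_t(\theta_t\,dt+dW_t). \tag{4}$$

Here $v>0$ is continuous and adapted, while $\theta>0$ satisfies (1) and is predictable for the filtration of $\tilde W$.

**Theorem 3** *Consider the model (4).*

*i) Let $\theta_t=\theta(Y_t)$ with $dY=\beta(Y)dt+d\tilde W$, where $\theta(\cdot)$ and $\beta(\cdot)$ are smooth and $1$-periodic. Then the market is ergodic.*

*ii) If $\rho=0$ and the market is ergodic, then $\kappa\le4/3$.*

*iii) Among the markets in ii), $\kappa$ takes values arbitrarily close to $4/3$. It also takes the value $1$ for some with a random Sharpe ratio.*

The bound in ii) does not depend on $a$ and $b$.

### 1.3 On earlier work

Minimax measures for a given utility on $\mathbb R$ were obtained in [1], [9] and [18]. Kramkov and Sîrbu [14] singled out the markets in which one state price density is greatest for second order stochastic dominance, so that the dual optimizer does not depend on the utility; see also [15]. This is a restrictive property of a market at a fixed horizon. Theorem 1 measures how far an ergodic market is from having it in the long run.

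Long-run rates for power utilities are studied in [11]. Turnpike and robustness theorems, such as [8] and [10], treat one utility at a time and assume that it behaves like a power at large wealth. Here no such behaviour is assumed, and the horizon is common to all investors.

The closest result to Theorem 2 is due to Mu, Pomatto, Strack and Tamuz [16]. They compare independent repetitions of two bounded binary experiments in the order of Blackwell [3], and they show that the rate is the infimum of the ratios of Rényi divergences. In financial terms this is the case of complete markets with independent periods and bounded log-densities. Their theorem suggested the form of ours. In our setting there is neither independence nor boundedness, and each market has many martingale measures, which may be switched according to the past. Since $\Lambda$ need not be convex, the large deviation estimates of [16] do not apply. We use instead the doubling of variables from the theory of viscosity solutions [5].

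Proposition 1 is a variant of Blackwell's theorem. It uses the distributional prices of Dybvig [7]; see [2] for incomplete markets. Formula (17) comes from the distortion transformation of [19] and [12]. The elementary inequality behind the constant $4/3$ is the one used for selfish routing in [17].

## 2 Proofs and auxiliary results

### 2.1 On dominance at fixed horizons

We use the following facts from [6], valid because $M_T$ contains an equivalent measure. The cone $C_T$ is weak\* closed and equals $\{g\in L^\infty(\mathcal F_T): E\varphi g\le0\ \forall\varphi\in M_T\}$. The cone $K_T-L^0_+$ is closed under a.s. convergence of sequences that are uniformly bounded from below.

For a density $\varphi$ and a variable $g$ bounded from below, with quantile functions $q_\varphi$ and $q_g$, put

$$[\varphi,g]\triangleq\int_0^1q_\varphi(t)\,q_g(1-t)\,dt .$$

If both are defined on one space then $[\varphi,g]\le E\varphi g$. Our spaces are atomless, so equality is attained by rearranging either variable. Moreover, $f\succeq g$ implies $[\varphi,f]\ge[\varphi,g]$.

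A *call portfolio* is a finite sum $\Phi(y)=\sum c_i(y-k_i)^+$ with $c_i,k_i\ge0$.

**Proposition 1** *For $T,T'>0$ the following are equivalent:*

*(a) $A_T$ dominates $B_{T'}$;*

*(b) for each $\varphi\in M^A_T$ there is $\psi\in M^B_{T'}$ with $\psi\le_{cx}\varphi$;*

*(c) $\inf_{\psi\in M^B_{T'}}E\Phi(\psi)\le E\Phi(\varphi)$ for all call portfolios $\Phi$ and all $\varphi\in M^A_T$;*

*(d) $[\varphi,g]\le0$ for all $\varphi\in M_T^A$ and $g\in C^B_{T'}$.*

**Proof.** Clearly (b) implies (c).

(c)⇒(d). By uniform approximation from below we may assume that $g$ takes finitely many values $g_1>\dots>g_n$. Let $p_i=P(g\ge g_i)$. For every density $\psi$,

$$[\psi,g]=g_1-\sum_{i<n}(g_i-g_{i+1})\int_{p_i}^1q_\psi(t)\,dt .$$

We have $\int_p^1q_\psi\le(1-p)k+E(\psi-k)^+$, with equality for $k=q_\psi(p)$. Take $\Phi(y)=\sum_{i<n}(g_i-g_{i+1})(y-q_\varphi(p_i))^+$. Then

$$[\varphi,g]-[\psi,g]\le E\Phi(\psi)-E\Phi(\varphi).$$

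Since $[\psi,g]\le0$ for $\psi\in M^B_{T'}$, (d) follows.

(d)⇒(b). On the space of $B$, the set $\{\psi:\psi\le_{cx}\varphi\}$ is convex and weakly compact in $L^1$. If it misses $M^B_{T'}$, there is $g\in L^\infty$ such that $E\psi g>0$ on this set and $E\psi g\le0$ on $M^B_{T'}$. Then $g\in C^B_{T'}$, and a rearrangement of $\varphi$ gives $[\varphi,g]>0$.

(a)⇒(d). Choose $f\in K_T^A$ with $f\succeq g$. Then $[\varphi,g]\le[\varphi,f]\le E\varphi f\le0$.

(d)⇒(a). First let $g\in C^B_{T'}$. On the space of $A$, the set $\{f:f\succeq g,\ \|f\|_\infty\le\|g\|_\infty\}$ is convex and weak\* compact. If it missed $C^A_T$, some $\varphi\in M^A_T$ would satisfy $E\varphi f>0$ on it, and a rearrangement of $g$ would contradict (d).

For $g\in K^B_{T'}$ we thus find $f_n\in C_T^A$ with $f_n\succeq g\wedge n$. These have a common lower bound and are bounded in $L^1(Q)$ for an equivalent $Q\in M^A_T$. Hence forward convex combinations converge a.s. to some $f\in K_T^A-L^0_+$. Fatou's lemma gives $f\succeq g$. ∎

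### 2.2 Consequences of ergodicity

We use four standard properties of $\mathcal Z$.

*Pasting.* Let $Z,Z^1,Z^2,\ldots\in\mathcal Z$, and let $p_j\ge0$ be $\mathcal F_\tau$-measurable with sum $1$. The process equal to $Z$ up to $\tau$ and to $Z_\tau\sum_jp_jZ^j_{\tau,t}$ afterwards belongs to $\mathcal Z$. In particular, the essential infimum defining $S_{\tau,t}(\alpha)$ is attained up to any positive constant.

*Density.* The variables $Z_T$, $Z\in\mathcal Z$, are the equivalent elements of $M_T$. They are $L^1$-dense in the closed convex set $M_T$. By convexity, $S_{0,T}$ may be computed over $M_T$.

*Upper bound.* The minimal density $Z^0\triangleq\mathcal E(-\xi\cdot m)$ belongs to $\mathcal Z$. By (1) and Girsanov's theorem, if $\sigma\le\sigma'\le\sigma+N$ and $p\notin\{0,1\}$, then

$$0\le\frac{2\ln E_\sigma[(Z^0_{\sigma,\sigma'})^p]}{p(p-1)}\le bN. \tag{5}$$

*Lower bound.* Each $Z\in\mathcal Z$ equals $\mathcal E(-\xi\cdot m+n)$ with $n$ orthogonal to $m$, so $d\langle\ln Z\rangle\ge a\,dt$. Stop when $\langle\ln Z\rangle$ has increased by $at$ after $\tau$. The Dambis–Dubins–Schwarz theorem and Jensen's inequality give, for convex $\Psi$,

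$$E_\tau\Psi(Z_{\tau,\tau+t})\ge E\Psi(e^{\zeta}),\qquad\zeta\sim\mathcal N(-at/2,\,at). \tag{6}$$

By (5) and (6), $a\le S_{\tau,t}\le b$.

For the rest of this section the market is ergodic. Put $w(\alpha)\triangleq1+|\alpha|$. Since $S$ is continuous on $[-\infty,+\infty]$, for each $\varepsilon>0$ there is $\eta\in(0,\frac12)$ such that

$$|\alpha'-\alpha|\le\eta\,w(\alpha)\ \Longrightarrow\ |\Lambda(\alpha')-\Lambda(\alpha)|\le\varepsilon\,w(\alpha)^2. \tag{7}$$

The first lemma says that the rate $\Lambda$ survives a small Gaussian perturbation of the power function, uniformly in the order.

**Lemma 1** *Let $\varepsilon>0$. For all large $N$ there is $\delta>0$ such that the following hold for all $\tau$ and all real $\alpha\notin(0,1)$.*

*(a) For every $Z\in\mathcal Z$ there is a stopping time $\sigma\in[\tau,\tau+N]$ such that $\ell=\ln Z_{\tau,\sigma}$ satisfies*
$$E_\tau e^{\alpha\ell-\delta\ell^2}\ge e^{N(\Lambda(\alpha)-\varepsilon w(\alpha)^2)}.$$

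*(b) There is $Z\in\mathcal Z$ such that $\ell=\ln Z_{\tau,\tau+N}$ satisfies*
$$E_\tau e^{\alpha\ell+\delta\ell^2}\le e^{N(\Lambda(\alpha)+\varepsilon w(\alpha)^2)}.$$

**Proof.** We prove the statements with $6\varepsilon$ in place of $\varepsilon$. Take $\eta$ from (7) and put $L=b/\eta$. Let $N$ be so large that $e^{\varepsilon N}\ge6$ and $|S_{\tau,N}-S|\le\varepsilon/2$. Choose $\delta$ with $\delta L^2N\le\varepsilon$ and $16bN\delta\le1$.

Let $p\notin(0,1)$ and $w=w(p)$. Put $q=p+\eta w$ if $p\ge1$, and $q=p-\eta w$ if $p\le0$. Given $Z$, let $\sigma$ be the first time at which $|\ln Z_{\tau,\cdot}|$ reaches $H=LNw$, capped at $\tau+N$. Paste $Z^0$ to $Z$ at $\sigma$. The logarithmic increment of the pasted process on $[\tau,\tau+N]$ is $\ell_1+\ell_2$, where $\ell_1=\ln Z_{\tau,\sigma}$ and $\ell_2=\ln Z^0_{\sigma,\tau+N}$.

If $\zeta$ is standard normal, then $e^{2\delta x^2}=Ee^{2\sqrt\delta\,\zeta x}$. Hence (5) gives

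$$E_\sigma e^{p\ell_2+2\delta\ell_2^2}\le Ee^{bN(w+2\sqrt\delta|\zeta|)^2/2}\le2e^{bNw^2}.$$

On $\{|\ell_1|<H\}$ we have $\ell_2=0$ and $e^{p\ell_1}\le\max(1,e^{q\ell_1})$. On $\{|\ell_1|=H\}$ we have

$$e^{p\ell_1+bNw^2}\le\max(1,e^{\ell_1},e^{q\ell_1}).$$

Indeed, if $q\ell_1>0$ then $(q-p)\ell_1=bNw^2$. Otherwise use $pH\ge bNw^2$ when $p\ge1$, and $(1-p)H\ge bNw^2$ when $p\le0$. Since $E_\tau e^{\ell_1}=1\le E_\tau e^{q\ell_1}$, we obtain

$$E_\tau e^{p(\ell_1+\ell_2)+\delta(\ell_1+\ell_2)^2}\le6e^{2\delta H^2}E_\tau e^{q\ell_1}\le e^{3\varepsilon Nw^2}E_\tau e^{q\ell_1}. \tag{8}$$

For (b), take $p=\alpha$ and choose $Z$ nearly optimal for $S_{\tau,N}(q)$. By Jensen's inequality and (7), $E_\tau e^{q\ell_1}\le e^{N(\Lambda(\alpha)+3\varepsilon w^2)}$. So the pasted process satisfies (b).

For (a), suppose first that $\alpha\ge1+2\eta$ or $\alpha\le-\eta$. Then $\alpha=q$ for some $p$ with $w(p)\le w(\alpha)$. By ergodicity and (7), the left side of (8) is at least $e^{N(\Lambda(\alpha)-2\varepsilon w^2)}$. Since $\delta\ell_1^2\le\varepsilon Nw^2$, (a) follows. For the remaining $\alpha$, (7) gives $\Lambda(\alpha)\le\varepsilon w(\alpha)^2$, and $\sigma=\tau$ will do. ∎

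The orders in $[0,1]$ enter through the $1$-Lipschitz function

$$\mu(s)\triangleq\min_{0\le\alpha\le1}\{(1-\alpha)s+\Lambda(\alpha)\}.$$

Since $\min(y,k)\le y^\alpha k^{1-\alpha}$, we have, uniformly in $Z\in\mathcal Z$ and $s\in\mathbb R$,

$$E\min(Z_t,e^{st})\le e^{t(\mu(s)+o(1))}\qquad(t\to\infty). \tag{9}$$

The next lemma attains this bound, even when the density is reflected at a moving ceiling.

**Lemma 2** *Let $\varepsilon,d>0$. There is $N$ with the following property. For each $s\le d$ there are $c>0$ and, for every $T\in N\mathbb N$, a process $Z\in\mathcal Z$ such that*

$$E\min(Z_T/Z^*_T,\,e^{sT})\ge c\,e^{T(\mu(s)-\varepsilon)},\qquad Z^*_T\triangleq\sup_{t\le T}e^{-dt}Z_t .$$

**Proof.** We prove this with $3\varepsilon$ in place of $\varepsilon$. Fix $\eta\in(0,\frac12)$ with $\eta b\le\varepsilon$, and $N$ with $|S_{\tau,N}-S|\le\varepsilon$.

Let $\alpha\in[0,1]$ be $\mathcal F_\tau$-measurable. There is $Z$ such that $\ell=\ln Z_{\tau,\tau+N}$ satisfies $E_\tau e^{\alpha\ell}\ge e^{N(\Lambda(\alpha)-\varepsilon)}$. On $\{\alpha\notin[\eta,1-\eta]\}$ take $Z^0$ and use (5). Elsewhere take a process that is nearly optimal for the closest point of a fine finite grid. This works because the functions $\alpha\mapsto E_\tau e^{\alpha\ell}$ have a common Lipschitz constant on $[\eta,1-\eta]$.

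Let $G$ be the event that $\ell\ge-H$ and $\ln Z_{\tau,\cdot}\le H$ on $[\tau,\tau+N]$. As $H\to\infty$, $E_\tau[e^{\alpha\ell}1_{G^c}]\to0$ uniformly. For $Z^0$ this follows from (5) and the Cauchy–Schwarz and maximal inequalities. For $\alpha\in[\eta,1-\eta]$, the Hölder and maximal inequalities give the bound $2e^{-\eta H}$. Hence, for a constant $H$ independent of $\tau$ and $\alpha$,

$$E_\tau[e^{\alpha\ell}1_G]\ge e^{N(\Lambda(\alpha)-2\varepsilon)}. \tag{10}$$

Choose $\delta>0$ with $\delta(H+N|s|)^2\le2\varepsilon N$. Define the concave function $\Gamma$ by $\Gamma(0)=-1/\delta$ and $\Gamma'(z)=\min(1,\delta z^-)$. It is constant on $[0,\infty)$, and $\Gamma(z)\le z$ for $z\le0$.

Construct $Z$ recursively, starting from $z_0=0$. On $[kN,(k+1)N]$ use (10) with $\alpha=\Gamma'(z_k)$. Call the increment $\ell_k$ and the event $G_k$, and put $z_{k+1}=\min(z_k+\ell_k-Ns,0)$. On $G_k$,

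$$\Gamma(z_{k+1})\ge\Gamma(z_k)+\alpha(\ell_k-Ns)-\varepsilon N.$$

Therefore $E_{kN}[e^{\Gamma(z_{k+1})}1_{G_k}]\ge e^{\Gamma(z_k)}e^{N(\mu(s)-s-3\varepsilon)}$. For $T=nN$ this gives

$$E\big[e^{z_n+sT}1_{G_0\cap\dots\cap G_{n-1}}\big]\ge e^{-1/\delta}e^{T(\mu(s)-3\varepsilon)}.$$

Finally, $z_n+sT=\min_{0\le k\le n}\{kNs+\ln Z_{kN,T}\}$. As $s\le d$, on $\bigcap G_k$ we have $\min(Z_T/Z_T^*,e^{sT})\ge e^{-H}e^{z_n+sT}$. ∎

### 2.3 Comparison of the dual problems

In this section $A$ and $B$ are ergodic and $S_A>S_B$ on $[-\infty,+\infty]$. Fix numbers $d_0,d_1$ with

$$\tfrac12S_B(i)<d_i<\tfrac12S_A(i),\qquad i=0,1.$$

Note that $\Lambda'(0)=-\frac12S(0)$ and $\Lambda'(1)=\frac12S(1)$.

For $\Psi$ convex and Lipschitz on $[0,\infty)$ define the deterministic functions

$$V^A_t\Psi(y)\triangleq\inf_\tau\inf_{Z\in\mathcal Z^A}\operatorname*{ess\,inf}_\omega E_\tau\Psi(yZ_{\tau,\tau+t}),$$
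$$V^B_t\Psi(y)\triangleq\sup_\tau\inf_{Z\in\mathcal Z^B}\operatorname*{ess\,sup}_\omega E_\tau\Psi(yZ_{\tau,\tau+t}).$$

Both are finite, Lipschitz in $y$ and nondecreasing in $t$. If $\Psi(0)=0$, then $V_t\Psi(y)/y$ is nondecreasing in $y$.

Let $Y\ge0$ be $\mathcal F_\tau$-measurable and let $\varepsilon'>0$. Approximating $Y$ by countably valued variables and pasting, we get

$$E_\tau\Psi(YZ_{\tau,\tau+t})\ge V_t^A\Psi(Y)\quad\text{for all }Z\in\mathcal Z^A, \tag{11}$$
$$E_\tau\Psi(YZ_{\tau,\tau+t})\le V_t^B\Psi(Y)+\varepsilon'\quad\text{for some }Z\in\mathcal Z^B. \tag{12}$$

In (12), $t$ may also be $\mathcal F_\tau$-measurable with finitely many values.

The next lemma is the central estimate. It makes no use of convexity of $\Lambda_A$ or $\Lambda_B$.

**Lemma 3** *There are constants $c,L,T_0>0$ with the following property. Let $t\ge0$ and $y>0$. Let $\Psi\ge0$ be convex and Lipschitz, and suppose that it vanishes either on $[0,ye^{d_1t}]$ or on $[ye^{-d_0t},\infty)$. Then*

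$$V^B_t\Psi(xy)\le Le^{-ct+L(\ln x)^2}\,V^A_{t+T_0}\Psi(y)\qquad\text{for all }x>0.$$

**Proof.** By rescaling $\Psi$, assume $y=1$. Put $(i,\iota)=(1,1)$ in the first case and $(i,\iota)=(0,-1)$ in the second. There are $\gamma\in(0,1)$ and $c>0$ such that

$$\Lambda_B(i+\iota(\beta+\gamma))-\Lambda_A(i+\iota\beta)\le\gamma d_i-3c(3+\beta)^2\qquad\text{for all }\beta\ge0. \tag{13}$$

To see this, fix $d'\in(\frac12S_B(i),d_i)$. Choose $\beta_1>0$ such that $\Lambda_B(i+\iota\beta)\le d'\beta\le\Lambda_A(i+\iota\beta)$ on $[0,2\beta_1]$. For $\beta,\gamma\le\beta_1$ the left side of (13) is at most $\gamma d'<\gamma d_i$. For $\beta\ge\beta_1$ and $\gamma=0$ it is at most a negative constant times $(3+\beta)^2$. By (7), this persists for small $\gamma$. Fix such a $\gamma$ and then take $c$ small.

Apply Lemma 1 to both markets with $\varepsilon=c$ and common $N,\delta$. Put $T_1=2/(a\delta)$ and $\Gamma(z)=\frac\delta2(z^+)^2$, and define

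$$F_k(s)=e^{-is}\,V^B_{kN}\Psi(e^{\iota s}),\qquad G_k(s)=e^{-is}\,V^A_{kN+T_1}\Psi(e^{\iota s}).$$

We claim that, for an absolute constant $L_0$, all $k\ge0$ and all real $s,s'$,

$$F_k(s)\le R_k(s,s')\,G_k(s'),\qquad R_k(s,s')\triangleq L_0\,e^{\Gamma(s-s')+\gamma(s+(kN-t)d_i)-ckN}. \tag{14}$$

*The case $k=0$.* The function $F_0$ is nonnegative and nondecreasing, and it vanishes for $s\le td_i$. Let $\zeta\sim\mathcal N(1/\delta,2/\delta)$. By (6),

$$G_0(s')\ge EF_0(s'+\zeta)\ge F_0(s)\,P(\zeta\ge s-s')\ge L_0^{-1}e^{-\Gamma(s-s')}F_0(s).$$

This proves (14) for $k=0$.

*From $k$ to $k+1$.* Fix $s,s'$ and put $\beta=\Gamma'(s-s')\ge0$. For all real $h,h'$,

$$\Gamma(s-s'+h-h')\le\Gamma(s-s')+\beta(h-h')+\delta h^2+\delta h'^2 .$$

So (14), applied at $(s+h,s'+h')$, gives

$$F_k(s+h)\,e^{-(\beta+\gamma)h-\delta h^2}\le R_k(s,s')\,G_k(s'+h')\,e^{-\beta h'+\delta h'^2}.$$

The left side depends only on $h$ and the right side only on $h'$. Hence some constant $\nu\ge0$ lies between them.

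By (12) and pasting, $F_{k+1}(s)$ is at most the supremum over $\tau$ of $\operatorname{ess\,sup}E_\tau[e^{i\ell}F_k(s+\iota\ell)]$, where $\ell$ is given by Lemma 1 (b) for the order $i+\iota(\beta+\gamma)$. Therefore

$$F_{k+1}(s)\le\nu\exp N\{\Lambda_B(i+\iota(\beta+\gamma))+c(3+\beta)^2\}.$$

By Jensen's inequality and (11), $G_{k+1}(s')$ is at least the infimum over $\tau$ and $Z$ of $\operatorname{ess\,inf}E_\tau[e^{i\ell}G_k(s'+\iota\ell)]$, where $\ell$ is given by Lemma 1 (a) for the order $i+\iota\beta$. Therefore

$$R_k(s,s')\,G_{k+1}(s')\ge\nu\exp N\{\Lambda_A(i+\iota\beta)-c(3+\beta)^2\}.$$

Together with (13), these two inequalities prove (14) for $k+1$.

To conclude, take $k=\lceil t/N\rceil$, $s=\iota\ln x$, $s'=0$ and $T_0\ge N+T_1$, and use monotonicity in time. ∎

Lemmas 2 and 3 give different martingale measures for different ranges of strikes. A plain average of them is not enough, because a measure designed for low strikes may have a heavy upper tail. We therefore transfer mass to the measures designed for high strikes whenever it reaches the ceiling $e^{d_1t}$.

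**Proposition 2** *There are $N$ and $T_0$ such that $A_{T+T_0}$ dominates $B_T$ for all large $T\in N\mathbb N$.*

**Proof.** *Step 1: constants and decomposition.* We have $\mu_A<\mu_B$ on $[-d_0,d_1]$. Indeed, let $\alpha$ attain $\mu_B(s)$. If $0<\alpha<1$, use $\Lambda_A(\alpha)<\Lambda_B(\alpha)$. If $\alpha\in\{0,1\}$, the function minimized in $\mu_A(s)$ takes the value $\mu_B(s)$ at $\alpha$. This is not its minimum, since its derivative is negative at $0$ and positive at $1$. In particular $\mu_A(d_1)<0$.

Choose $\varepsilon>0$ with $\mu_A+4\varepsilon\le\mu_B$ on $[-d_0,d_1]$. Choose $s_1,\dots,s_I$ in this interval so that the intervals $[s_i,s_i+\varepsilon]$ cover it. Take $N$ from Lemma 2, applied to $B$ with $d=d_1$, and take $T_0$ from Lemma 3. Let $T\in N\mathbb N$.

We check (c) of Proposition 1. By density we may assume $\varphi=\hat Z_{T+T_0}$ with $\hat Z\in\mathcal Z^A$. Up to an affine function, which is irrelevant, a call portfolio is the sum of three terms:

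- a sum $\Phi_1$ of calls with strikes at least $e^{d_1T}$;
- a sum $\Phi_0$ of puts with strikes at most $e^{-d_0T}$;
- a nonnegative combination of the functions $-\min(y,e^{sT})$, $s\in[-d_0,d_1]$.

Fix $\varepsilon'>0$. No constant or threshold for $T$ below depends on $\varphi$, on the portfolio or on $\varepsilon'$.

*Step 2: the cost of a transfer.* There is $q>0$ such that $E[\hat Z_n;\hat Z_n\ge e^{d_1n}]\ge q$ for all integers $n\ge0$. For large $n$ this follows from (9) and $\mu_A(d_1)<0$. For the other $n\ge1$ it follows from (6), applied to a call, and for $n=0$ it is trivial. By (11), for $n\le T$,

$$E\Phi_1(\varphi)\ge E\,V^A_{T-n+T_0}\Phi_1(\hat Z_n)\ge q\,e^{-d_1n}\,V^A_{T-n+T_0}\Phi_1(e^{d_1n}).$$

Let $\sigma\le T$ be a stopping time of $B$, let $D$ be $\mathcal F_\sigma$-measurable with $0\le D\le e^{d_1\sigma}$, and let $x\ge1$. On $\{\lfloor\sigma\rfloor=n\}$,

$$V^B_{T-n}\Phi_1(xD)\le De^{-d_1(n+1)}\,V^B_{T-n}\Phi_1(xe^{d_1(n+1)}).$$

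Apply Lemma 3 with $t=T-n$ and $y=e^{d_1n}$, and then (12) and Jensen's inequality. We obtain a constant $L_1$ and a process $Z\in\mathcal Z^B$ with

$$E\Phi_1(xDZ_{\sigma,T})\le L_1e^{L_1(\ln x)^2}\,E[D]\ E\Phi_1(\varphi)+\varepsilon'. \tag{15}$$

Put $x_j=4(I+1)j^2$. Fix $y_0>0$ so small that

$$2(I+1)y_0\le1,\qquad (I+1)\sum_{j\ge1}L_1e^{L_1(\ln x_j)^2}y_0^{\,j}\le\tfrac12 .$$

*Step 3: construction of $\psi$.* For $0\le i\le I$ and $j\ge1$ we define stopping times $\sigma_{ij}\le T$ and $\mathcal F_{\sigma_{ij}}$-measurable amounts $D_{ij}$ such that

$$0\le D_{ij}\le e^{d_1\sigma_{ij}},\qquad E[D_{ij}]\le y_0^{\,j}. \tag{16}$$

For $i\ge1$, let $Z^i$ be given by Lemma 2 for $s_i$. Let $\sigma_{ij}$ be the first time at which $y_0^{\,j}Z^i_t=e^{d_1t}$, capped at $T$. Put $D_{ij}=y_0^{\,j}Z^i_{\sigma_{ij}}$.

For $i=0$ we proceed in rounds, starting from $\sigma_{00}=0$. Round $j$ takes place on $\{\sigma_{0,j-1}<T\}$. In it the mass $y_0$ evolves as $y_0\check Z^j_{\sigma_{0,j-1},t}$, where, by (12) and Jensen's inequality, $\check Z^j\in\mathcal Z^B$ is chosen with

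$$E_{\sigma_{0,j-1}}\Phi_0(y_0\check Z^j_{\sigma_{0,j-1},T})\le V^B_T\Phi_0(y_0)+\varepsilon'.$$

The round ends at the first time $\sigma_{0j}$ at which this mass equals $e^{d_1t}$, capped at $T$. If $\sigma_{0j}<T$, we keep $y_0$ for the next round and call the remainder $D_{0j}$. If $\sigma_{0j}=T$, then $D_{0j}$ is the whole mass. If the round does not take place, set $\sigma_{0j}=T$ and $D_{0j}=0$. The maximal inequality gives $P(\sigma_{0j}<T)\le y_0^{\,j}$, and (16) follows.

The initial mass used so far is $p=y_0+I\sum_jy_0^{\,j}\le1$. Let $Z^{ij}$ be given by (15) for $\sigma_{ij}$, $D_{ij}$ and $x_j$. Let $Z\in\mathcal Z^B$ satisfy $E\Phi_1(2Z_T)\le V_T^B\Phi_1(2)+\varepsilon'$. Define

$$\psi\triangleq(1-p)Z_T+\sum_{i=0}^I\sum_{j\ge1}D_{ij}\,Z^{ij}_{\sigma_{ij},T}.$$

If we cut the series after $J$ terms and let the unused mass follow $Z^0$, we obtain an element of $M_T^B$ by pasting and convexity. The expectation of the unused mass tends to $0$ as $J\to\infty$. Hence $\psi\in M_T^B$.

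*Step 4: the three estimates.* We have $\frac12+(I+1)\sum_j1/x_j\le1$ and $\Phi_1(0)=0$. By convexity, (15), (16) and the choice of $y_0$,

$$E\Phi_1(\psi)\le\tfrac12V_T^B\Phi_1(2)+\tfrac12E\Phi_1(\varphi)+\varepsilon'.$$

By Lemma 3 this is at most $E\Phi_1(\varphi)+\varepsilon'$ for large $T$.

There is a.s. a last round, and $\psi$ is at least its terminal mass. Since $\Phi_0$ is nonnegative and nonincreasing,

$$E\Phi_0(\psi)\le\sum_{j\ge1}y_0^{\,j-1}\big(V_T^B\Phi_0(y_0)+\varepsilon'\big)\le2V_T^B\Phi_0(y_0)+2\varepsilon'.$$

By Lemma 3 this is at most $E\Phi_0(\varphi)+2\varepsilon'$ for large $T$.

Finally, let $s\in[s_i,s_i+\varepsilon]\cap[-d_0,d_1]$, and let $j$ be the least integer with $y_0^{\,j}(Z^i)^*_T<1$. Then $\sigma_{ij}=T$, so $\psi\ge y_0^{\,j}Z_T^i\ge y_0Z^i_T/(Z^i)^*_T$. By Lemma 2, (9) and Jensen's inequality, for large $T$,

$$E\min(\psi,e^{sT})\ge y_0c\,e^{T(\mu_B(s)-2\varepsilon)}\ge e^{T(\mu_A(s)+\varepsilon)}\ge E\min(\varphi,e^{sT}).$$

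Adding the three estimates and letting $\varepsilon'\downarrow0$ proves (c). ∎

### 2.4 Proof of Theorem 2

i) Choose $r'\in(r,r^*)$ and run $B$ on the clock $t\mapsto r't$. This gives an ergodic market with profile $r'S_B<S_A$. By Proposition 2, $A_{nN+T_0}$ dominates $B_{r'nN}$ for large $n$. For large $T$ there is such an $n$ with $nN+T_0\le T$ and $r'nN\ge rT$. The claim follows, since $K_T$ increases with $T$.

ii) The function $y^\alpha/(\alpha(\alpha-1))$ is convex. By Proposition 1 (b), dominance therefore implies $S^A_{0,T}(\alpha)\ge rS^B_{0,rT}(\alpha)$ for all real $\alpha\notin\{0,1\}$. For some such $\alpha$ we have $S_A(\alpha)<rS_B(\alpha)$, so this fails for large $T$. ∎

### 2.5 Proof of Theorem 1

iii) On $[0,1]$, $\Lambda$ is the limit of the convex functions $t^{-1}\sup_Z\ln EZ_t^\alpha$. Now let $\alpha=p\alpha_1+(1-p)\alpha_2$ with $\alpha_1,\alpha_2<0$ and $0<p<1$. Given $\varphi_1,\varphi_2\in M_t$, their average $\varphi$ satisfies $\varphi\ge\varphi_i/2$. Hölder's inequality gives

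$$E\varphi^\alpha\le2^{|\alpha|}(E\varphi_1^{\alpha_1})^p(E\varphi_2^{\alpha_2})^{1-p}.$$

Hence $\Lambda$ is also convex on $(-\infty,0]$. Being differentiable at $0$, it is convex on $(-\infty,1]$.

On $(1,\infty)$, $\Lambda(\alpha)/(\alpha-1)$ is a limit of infima of nondecreasing functions. So $(\alpha-1)\Lambda'(1)\le\bar\Lambda(\alpha)\le\Lambda(\alpha)$ there. Extend $\bar\Lambda$ by $\Lambda$ on $(-\infty,1]$. It is then convex on $\mathbb R$ and differentiable at $0$ and $1$. This proves iii).

Put $\bar S(\alpha)\triangleq2\bar\Lambda(\alpha)/(\alpha(\alpha-1))$. Comparison with quadratic minorants shows that $\bar S\ge a$ and $\bar S(+\infty)=S(+\infty)$. Thus $\bar S$ is continuous on $[-\infty,+\infty]$, and $\bar S\le S\le\kappa\bar S$.

**Lemma 4** *For each $\varepsilon>0$ there is a complete ergodic market $A'$ with $(1-\varepsilon)\bar S<S_{A'}<(1+\varepsilon)\bar S$ on $[-\infty,+\infty]$.*

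**Proof.** The Legendre transform $I$ of $\bar\Lambda$ is finite, convex and nonnegative. It vanishes only at $\bar\Lambda'(0)$, and $I(s)\sim s^2/(2S(\pm\infty))$ as $s\to\pm\infty$. So there is an increasing homeomorphism $h$ of $\mathbb R$ with $I(h(x))=x^2/2$. It satisfies $h(x)/x\to\sqrt{S(\pm\infty)}$ and

$$\bar\Lambda(\alpha)=\sup_x\{\alpha h(x)-x^2/2\}.$$

For $\eta\in(0,1)$, choose a continuous piecewise linear $h_\eta$, with finitely many pieces and positive slopes, such that $|h_\eta(x)-h(x)|\le\eta(1+|x|)$. Let $W$ be a Brownian motion, and let $\chi$ be the density proportional to $\exp(Nh_\eta(W_N/N))$.

By the Clark–Ocone formula, $E_t\chi=\mathcal E(\theta\cdot W)_t$ with $\theta_t=E_t[\chi h_\eta'(W_N/N)]/E_t\chi$. This lies between the extreme slopes of $h_\eta$. Repeat the construction with the increments of $W$ on each interval $[kN,(k+1)N]$, and put $X=W-\int\theta\,dt$. In the filtration of $W$ this is a complete market $A'$ satisfying (1).

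Full intervals contribute independent copies of $\chi$, and the two incomplete intervals are controlled by (5). So $A'$ is ergodic with $\Lambda_{A'}(\alpha)=N^{-1}\ln E\chi^\alpha$. The limits of $S_{A'}$ at $\pm\infty$ are the squared outer slopes of $h_\eta$.

Let $J(x)=\alpha h_\eta(x)-x^2/2$ and $w=w(\alpha)$. There is a constant $L$, independent of $\eta$ and $\alpha$, such that $J(x)\le J(0)-x^2/4$ for $|x|\ge Lw$. The same holds with $h$ in place of $h_\eta$. Hence $\max J=\bar\Lambda(\alpha)+O(\eta w^2)$. On $\{|x|\le Lw+1\}$, $J$ has a Lipschitz constant $L_\eta w$. So for $N\ge1$,

$$N^{-1}e^{-L_\eta w}\le e^{-N\max J}\int e^{NJ(x)}dx\le2Lw+4 .$$

Taking first $\eta$ small and then $N$ large, and recalling that $\bar\Lambda(1)=0$, we make $\sup_\alpha|\Lambda_{A'}-\bar\Lambda|/w^2$ as small as we wish.

This makes $S_{A'}$ uniformly close to $\bar S$ outside given neighbourhoods of $0$ and $1$. Near $i\in\{0,1\}$, the quotient $\Lambda_{A'}(\alpha)/(\alpha-i)$ is monotone, so it lies between its values at the two ends of the neighbourhood. Both values are close to $\bar\Lambda'(i)$ if the neighbourhood is small. ∎

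i) Choose $\varepsilon\in(0,1)$ with $\kappa(1+\varepsilon)/(1-\varepsilon)\le r$, and put $T'=\kappa T/(1-\varepsilon)$. Let $A'$ be given by Lemma 4, and let $\chi'$ be its unique martingale density at time $T'$. We have

$$\min\frac{S_{A'}}{S}>\frac{1-\varepsilon}{\kappa}=\frac T{T'},\qquad \min\frac S{S_{A'}}>\frac1{1+\varepsilon}\ge\frac{T'}{rT}.$$

Apply Theorem 2 twice, together with Proposition 1 (b). For large $T$ we obtain $\psi\in M_T$ such that

$$\psi\le_{cx}\chi'\le_{cx}\varphi\qquad\text{for all }\varphi\in M_{rT}.$$

Taking $\varphi=Z^0_{rT}$ gives $E\psi^{-1}<\infty$. So $\psi$ is the density of an equivalent measure $Q_T$.

If $U_{rT}(x)=u(+\infty)$, then (3) is clear. Otherwise (2), at horizon $rT$, and Fenchel's inequality give

$$U_{rT}(x)=\lambda_xx+E\Phi\Big(\lambda_x\frac{dQ_x}{dP}\Big)\ge\lambda_xx+E\Phi(\lambda_x\psi)\ge U_{Q_T}(x).$$

ii) Suppose that $Q\in M_T$, with density $\psi$, satisfies (3). For $\alpha>1$ and $\eta>0$, the function $\Phi(y)=y^\alpha-\eta\sqrt y$ is the conjugate of some $u\in\mathcal U$. Let $g$ be bounded and $\mathcal F_T$-measurable, put $x=E\psi g$, and let $\varphi\in M_{rT}$. Then

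$$E[u(g)-\psi g]\le U_Q(x)-x\le U_{rT}(x)-x\le E\Phi(\varphi).$$

The supremum of the left side over $g$ is $E\Phi(\psi)$. Letting $\eta\downarrow0$ gives $E\psi^\alpha\le E\varphi^\alpha$.

Given $\varepsilon\in(0,1)$, ergodicity now yields, for large $T$ and all $\alpha\ge1$,

$$(1-\varepsilon)T\Lambda(\alpha)\le\ln E\psi^\alpha\le(1+\varepsilon)rT\Lambda(\alpha).$$

The middle term is convex in $\alpha$, so $\Lambda$ may be replaced by $\bar\Lambda$ on the right. Hence $(1-\varepsilon)\kappa\le(1+\varepsilon)r$. For small $\varepsilon$ this contradicts $r<\kappa$. ∎

### 2.6 Proof of Theorem 3

We first show that in the model (4)

$$S_{\tau,t}(\alpha)=\frac{2}{\alpha(\alpha\rho^2-1)t}\,\ln E_\tau\exp\Big(-\alpha\rho\int_\tau^{\tau+t}\theta\,d\tilde W-\frac\alpha2\int_\tau^{\tau+t}\theta^2ds\Big). \tag{17}$$

If $\alpha\rho^2=1$, this formula and the definition of $J$ below are read as limits.

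Put $k=(\alpha\rho^2-1)/(\alpha-1)$. Let $E^\alpha$ denote expectation under the measure with density process $\mathcal E(-\alpha\rho\,\theta\cdot\tilde W)$. On $[\tau,\tau+t]$ define the bounded process

$$J_s=\frac1k\ln E^\alpha_s\exp\Big(\frac{k\alpha(\alpha-1)}2\int_s^{\tau+t}\theta_{s'}^2\,ds'\Big).$$

By martingale representation,

$$dJ=z\,d\tilde W-\Big(\tfrac12\alpha(\alpha-1)\theta^2-\alpha\rho\theta z+\tfrac12kz^2\Big)ds .$$

Since $J$ is bounded, $z\cdot\tilde W$ is a BMO martingale.

Each $Z\in\mathcal Z$ has the form $\mathcal E(-\theta\cdot W+\nu\cdot W^\perp)$. By Itô's formula, the drift of $Z^\alpha e^J$ is

$$Z^\alpha e^J\ \frac{\alpha(\alpha-1)}2\Big(\nu+\frac{\sqrt{1-\rho^2}}{\alpha-1}z\Big)^2.$$

For $0<\alpha<1$ this process is a supermartingale. For $\alpha\notin[0,1]$ it is, conditionally on $\mathcal F_\tau$, a submartingale of class (D) wherever $E_\tau Z^\alpha_{\tau,\tau+t}<\infty$. When $\nu$ makes the square vanish, both $Z$ and $Z^\alpha e^J$ are stochastic exponentials of BMO martingales after $\tau$, hence true martingales [13]. Thus $S_{\tau,t}(\alpha)=2J_\tau/(\alpha(\alpha-1)t)$, which is (17).

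i) By the strong Markov property, the logarithm in (17) equals $t\,e_t(Y_\tau,\alpha)$ for a deterministic function $e_t$. It comes from the Feynman–Kac semigroup of

$$\tfrac12\partial^2+(\beta-\alpha\rho\theta)\partial+\tfrac12\alpha(\alpha\rho^2-1)\theta^2$$

on the circle. This operator has a simple principal eigenvalue $e(\alpha)$, analytic in $\alpha$, with a strictly positive eigenfunction. So $e_t(y,\alpha)\to e(\alpha)$ uniformly in $y$.

The functions $e_t(y,\cdot)$ are convex, so their derivatives converge locally uniformly as well. They vanish at the zeros of $\alpha(\alpha\rho^2-1)$. Hence $S_{\tau,t}$ converges to a continuous limit, uniformly in $\tau$ and $\omega$ and for $\alpha$ in bounded sets. It remains to treat large $|\alpha|$.

Let $\rho\ne0$. Write $\theta(\cdot)=\bar\theta+\Theta'(\cdot)$, with $\bar\theta$ constant and $\Theta$ periodic. By Itô's formula, for $t\ge1$,

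$$\int_\tau^{\tau+t}\theta\,d\tilde W=\bar\theta\,(\tilde W_{\tau+t}-\tilde W_\tau)+O(t),$$

with a deterministic bound on the error. So $S_{\tau,t}(\alpha)=\bar\theta^2+O(1/|\alpha|)$, uniformly in $\tau$, $\omega$ and $t\ge1$.

Let $\rho=0$. From any starting point, $Y$ stays in a given small arc during $[1,t]$ with probability at least $e^{-Lt}$. Choose the arc near a minimum point of $\theta$. For $\alpha>0$ we get

$$\min\theta^2\le S_{\tau,t}(\alpha)\le\min\theta^2+\varepsilon+\frac bt+\frac{2L_\varepsilon}\alpha .$$

The symmetric estimate holds for $\alpha<0$ with $\max\theta^2$. In both cases the market is ergodic.

ii) By (17) with $\rho=0$, we have $\Lambda(\alpha)=(\alpha-1)R(\alpha)$, where

$$R(\alpha)=-\lim_{t\to\infty}\frac1t\ln E\exp\Big(-\frac\alpha2\int_0^t\theta^2ds\Big).$$

The function $R$ is concave and nondecreasing, and $R(0)=0$. Fix $\gamma>1$. For $\alpha\ge1$,

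$$\Lambda(\alpha)\ge R(\gamma)(\alpha-1)\min\Big(\frac\alpha\gamma,1\Big)\ge R(\gamma)\Big(\alpha-1-\frac{(\gamma-1)^2}{4\gamma}\Big).$$

The last expression is affine in $\alpha$, so it is a minorant of $\bar\Lambda$. At $\alpha=\gamma$ this gives

$$\bar\Lambda(\gamma)\ge\frac{3\gamma+1}{4\gamma}\,\Lambda(\gamma)\ge\frac34\,\Lambda(\gamma).$$

iii) Let $\rho=0$. Let $\theta^2=a$ on $[0,1]$. On $(k,k+1]$, $k\ge1$, let $\theta^2$ be a fixed function of $\tilde W_k-\tilde W_{k-1}$, equal to $a$ with probability $p\in(0,1)$ and to $b$ otherwise. Up to a bounded term, $\int_\tau^{\tau+t}\theta^2ds$ is a sum of $\lfloor t\rfloor$ independent copies of this variable, all independent of $\mathcal F_\tau$. By (17) the market is ergodic, with

$$R(\alpha)=-\ln\big(pe^{-\alpha a/2}+(1-p)e^{-\alpha b/2}\big).$$

Fix $\gamma>1$ and take $a=2$, $b=2n$, $p=e^{-n\gamma}$. As $n\to\infty$, $\Lambda(\alpha)/n\to(\alpha-1)\min(\alpha,\gamma)$ for $\alpha\ge1$. Bound $\bar\Lambda(\gamma)$ by the chord of $\Lambda$ between $(1+\gamma)/2$ and a point $\alpha_2>\gamma$. Letting $n\to\infty$ and then $\alpha_2\to\infty$ gives

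$$\limsup_{n\to\infty}\frac{\bar\Lambda(\gamma)}n\le\frac{(\gamma-1)(3\gamma+1)}4 .$$

So $\liminf_n\kappa\ge4\gamma/(3\gamma+1)$, which tends to $4/3$ as $\gamma\to\infty$.

Finally, take $p=\frac12$ and $a<b\le6a$. For $\alpha\ge1$ we have $2R'(\alpha)\ge a$ and

$$(\alpha-1)|R''(\alpha)|\le\frac{\alpha(b-a)^2}4\,e^{-\alpha(b-a)/2}\le\frac{b-a}{2e}\le a .$$

Hence $\Lambda''=2R'+(\alpha-1)R''\ge0$ on $[1,\infty)$, and $\kappa=1$. ∎
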